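# Shape Optimization in 2D Contact Problems with Arbitrarily Steep Slip-Weakening Friction: Uniqueness and Sensitivity near Regular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the plane Signorini problem with given friction and a slip-dependent coefficient of friction. The standard theory of uniqueness and of Lipschitz dependence on the shape needs a coefficient with a small Lipschitz modulus, which excludes a rapid drop from a static to a kinetic value. We remove this requirement for homogeneous isotropic bodies with smooth data, near any regular design. Regularity concerns only the solution for the constant kinetic coefficient: its stick zones must be in strict contact, avoid the corners and be nondegenerate. Suppose that the drop obeys two explicit bounds and takes place within a sufficiently short slip. Then the equilibrium of least energy is unique, is the only equilibrium in a ball of fixed radius, and is a Lipschitz function of the shape and the load, with constants independent of the steepness. For a sufficiently small drop there is no other equilibrium at all. Regular loads are dense among those whose stick set is in strict contact and avoids the corners. If the unilateral condition is also strictly complementary, all Clarke subgradients of the composite cost converge, as the law becomes steeper, to one vector computed from the constant coefficient.

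**Keywords** Shape optimization · Signorini problem · Slip-weakening friction · Uniqueness · Sliding method · Clarke subdifferential

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 49J40 · 35R35

## 1 Introduction

In contact shape optimization one usually eliminates the state and minimizes the cost as a function of the design alone. This implicit programming approach needs a control-to-state mapping which is single-valued and Lipschitz continuous. If the coefficient of friction $\mathscr F$ depends on the slip, the state problem is nonmonotone and neither property is automatic.

Haslinger, Outrata and Pathó [10] established both properties for the algebraic form of the 2D Signorini problem with given friction, provided that the Lipschitz modulus $C_L$ of $\mathscr F$ is small. Conditions of this type, possibly one-sided, also underlie the uniqueness theorems in [11, 13], the extension to Coulomb's law in [2] and the recent sensitivity theory in [18]. They make the elastic energy dominate the nonconvexity of the frictional one. The basic example of a slip-dependent coefficient is, however,

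$$\mathscr F(s)=\mathscr F_0+\Delta\,(1-s/D)^+ , \tag{1}$$

which drops from a static to a kinetic value within a short slip $D$. Here $C_L=\Delta/D$, so the smallness condition fails for every drop $\Delta>0$ once $D$ is small enough. Steep laws have been analyzed in mechanics for special geometries, see [16] for partial slip and [19] for the loss of stability. We know of no theorem on uniqueness or Lipschitz dependence which is uniform as $D\to0$.

We prove such a theorem for the continuous model of [10], with a homogeneous isotropic material and smooth data. It holds near *regular* data, for which the solution with the constant coefficient $\mathscr F_0$ sticks on finitely many intervals, in strict contact, away from the corners and in a nondegenerate way. For the law (1) the results are the following.

(i) If $\Delta$ satisfies the explicit bounds (8), then for all small $D$ the equilibrium of least energy is unique and isolated, and it depends Lipschitz continuously on the shape and the load. The constants do not depend on $D$.

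(ii) If $\Delta$ is small enough, this is the only equilibrium, for every $D>0$.

(iii) Under strict complementarity in the unilateral condition, the Clarke subgradients of the composite cost converge, as $D\to0$, to the gradient for the constant coefficient.

These statements are not consequences of local convexity. Next to each end point of a stick zone, called a *front*, the slip runs through all values in $(0,D)$, so the slope $\Delta/D$ is always felt. Moreover, a sharp variation of the friction force produces normal stresses, which might open the contact. We exclude the opening by a one-sided gradient bound, which uses only the scale-invariant quantity $\sup s|\mathscr F'(s)|$. We then compare two solutions by translating one of them along the boundary. Where the graphs touch, the slips agree and the terms containing $\mathscr F$ cancel.

The second step adapts the sliding method of Berestycki and Nirenberg [3], used for boundary reactions in [5]. The first rests on a weak, localized variant of the nonlinear maximum principle of Constantin and Vicol [7]. Our treatment of the constant coefficient follows known ideas for scalar problems: separation of phases [1], the quadratic identity for equilibrium measures [8], and generic regularity in monotone families [9, 14]. Shape derivatives for a constant coefficient are studied in [4, 17].

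Section 2 contains the setting and the main result. In Section 3 we reduce the problem to the contact boundary and prove two maximum principles. Section 4 treats the constant coefficient and the density of regular data. The main theorem is proved in Section 5. Section 6 deals with subgradients and explains why the algebraic model behaves differently.

We write $I_\rho=(x_0-\rho,x_0+\rho)$. Cut-off functions take values in $[0,1]$ and are smooth unless stated otherwise. The function $\chi_\rho$ is a cut-off equal to 1 on $I_{2\rho}$ and supported in $I_{3\rho}$. Let $\mathcal Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int f(y)(x-y)^{-1}dy$ and $\Lambda f=\mathcal Hf'$. Then $\mathcal H^2=-1$ and

$$\langle\Lambda f,z\rangle=\frac1{2\pi}\iint\frac{(f(x)-f(y))(z(x)-z(y))}{(x-y)^2}\,dx\,dy,\qquad f,z\in H^{1/2}(\mathbb R). \tag{2}$$

For $0\le v\in H^{1/2}(\mathbb R)$, Poisson's formula gives

$$\Lambda v(x)=-\frac1\pi\int\frac{v(y)}{(x-y)^2}\,dy\le0\qquad\text{if }v(x)=0. \tag{3}$$

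This holds wherever $v$ and $\Lambda v$ are continuous nearby, and a.e. if $v\in H^1(\mathbb R)$. Finally, for $\eta\in\bigcap_kH^k(\mathbb R)$ the commutator $[\mathcal H,\eta]$ maps $H^{-1}(\mathbb R)$ continuously into every $H^k(\mathbb R)$, because its Fourier kernel couples only frequencies of opposite signs.

## 2 State Problem: Setting and Main Result

Let $\alpha\in C^\infty([a,b])$, $|\alpha|<\gamma$, and

$$\Omega(\alpha)=\{(x_1,x_2)\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\}.$$

The body is clamped on the top. It is loaded by tractions $\mathbf P$ on the vertical sides and by body forces $\mathbf F$. Along the graph $\Gamma_c$ of $\alpha$ it is supported by the rigid half-plane $\{x_2\le0\}$. The functions $\mathbf F$, $\mathbf P$ and the slip bound $g>0$ are smooth on $[a,b]\times[-\gamma,\gamma]$. We fix $\mathbf P,g$ and call $\theta=(\alpha,\mathbf F)$ the *data*. By $|\theta|$ we mean the $C^N$ norm, with an absolute integer $N$ fixed after Lemma 2.

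The stress is $\tau(\mathbf u)=\lambda(\operatorname{div}\mathbf u)\mathbb I+\mu(\nabla\mathbf u+\nabla\mathbf u^T)$, with constants $\mu>0$, $\lambda+\mu>0$. We choose the unit of stress so that $2\mu(\lambda+2\mu)=\lambda+3\mu$, and put

$$\beta=\frac{\mu}{\lambda+2\mu}\in(0,1),\qquad\beta_*=1-\beta^2 .$$

Let $\mathbf T=\tau(\mathbf u)\mathbf n$. On $\Gamma_c$ we use the following functions of $x=x_1$:

$$u=u_1,\qquad w=u_2+\alpha,\qquad\mathbf t=\sqrt{1+\alpha'^2}\,\mathbf T,\qquad G=\sqrt{1+\alpha'^2}\,g,\qquad\psi=G\mathscr F(|u|).$$

Thus $u$ is the slip and $w$ the gap. The contact conditions of [10] are

$$w\ge0,\quad t_2\ge0,\quad t_2w=0,\qquad|t_1|\le\psi,\quad t_1u=-\psi|u|. \tag{4}$$

To compare different shapes, we pass to $R=(a,b)\times(0,1)$ and take as the state

$$\mathbf y(x,x_2)=\mathbf u\big(x,\alpha(x)+x_2(\gamma-\alpha(x))\big)+\big(0,(1-x_2)\alpha(x)\big).$$

Its trace on the bottom is $(u,w)$. Let $\mathbf V$ consist of the fields in $\mathbf H^1(R)$ vanishing on the top, with norm $\|\cdot\|$, and let $\mathbf K=\{\mathbf v\in\mathbf V\mid v_2\ge0\text{ on the bottom}\}$. The state problem is to find $\mathbf y\in\mathbf K$ with

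$$B_\theta(\mathbf y,\mathbf v-\mathbf y)+\int_a^bG\mathscr F(|u|)\,(|v_1|-|u|)\,dx\ge L_\theta(\mathbf v-\mathbf y)\qquad\forall\mathbf v\in\mathbf K. \tag{$\mathscr P$}$$

Here $B_\theta$ is the transported elasticity form, coercive by Korn's inequality, and $L_\theta$ collects the loads and the shift by $\alpha$. Both have smooth coefficients, and $B_\theta,L_\theta,G$ are continuously differentiable in $\theta$.

For bounded continuous $\mathscr F\ge0$ the energy

$$E(\mathbf v)=\tfrac12B_\theta(\mathbf v,\mathbf v)-L_\theta(\mathbf v)+\int_a^bG\,\Phi(|v_1|)\,dx,\qquad\Phi(s)=\int_0^s\mathscr F, \tag{5}$$

attains its minimum on $\mathbf K$ by compactness of the trace. Differentiation along segments shows that every minimizer solves $(\mathscr P)$, cf. [13].

Fix a constant $\mathscr F_0>0$ and data $\theta_0$. For $\mathscr F\equiv\mathscr F_0$ the problem is convex and has one solution $\mathbf y^0$. Its associated quantities carry the superscript 0. Its stick set is $Z=\{x\in[a,b]\mid u^0(x)=0\}$. The continuity needed in the next definition follows from Lemmas 1 and 5.

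**Definition 1** The data $\theta_0$ are *pressed* if $Z\subset(a,b)$ and $t_2^0$ is bounded below by a positive constant near $Z$. They are *regular* if, in addition,

- $Z$ is a finite union of disjoint compact intervals of positive length;
- $|t_1^0|<\mathscr F_0G^0$ in the interior of $Z$;
- $|u^0|\ge c\operatorname{dist}(\cdot,Z)^{3/2}$ near $Z$ for some $c>0$.

Given $\Delta,\kappa,V>0$, let $\mathfrak F_\varepsilon$ be the class of Lipschitz functions $\mathscr F:\mathbb R_+\to\mathbb R_+$, with *arbitrary* modulus $C_L$, such that

$$\mathscr F_0-\varepsilon\le\mathscr F\le\mathscr F_0+\Delta,\qquad s|\mathscr F'(s)|\le\kappa\ \text{ a.e.},\qquad\int_0^\infty|\mathscr F'|\le V, \tag{6}$$

$$|\mathscr F(s)-\mathscr F_0|+|\mathscr F'(s)|\le\varepsilon\quad\text{for a.e. }s\ge\varepsilon. \tag{7}$$

**Theorem 1** *Let $\theta_0$ be regular, let $V>0$ be arbitrary, and let*

$$\beta^2\Delta<\beta_*\mathscr F_0,\qquad6\beta\kappa\,G^0\le\beta_*t_2^0\ \text{ on }Z. \tag{8}$$

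*Then there are $\varepsilon,\varrho,C>0$ such that the following holds for every $\mathscr F\in\mathfrak F_\varepsilon$ and all data $\theta,\bar\theta$ within distance $\varepsilon$ of $\theta_0$.*

(i) *Problem $(\mathscr P)$ has exactly one solution $S_{\mathscr F}(\theta)$ with $\|S_{\mathscr F}(\theta)-\mathbf y^0\|\le\varrho$. It is the unique minimizer of $E$ on $\mathbf K$.*

(ii) $\|S_{\mathscr F}(\theta)-S_{\mathscr F}(\bar\theta)\|\le C|\theta-\bar\theta|$.

(iii) *If also $\sup|\mathscr F-\mathscr F_0|\le\varepsilon$, then $(\mathscr P)$ has no other solution.*

**Remark 1** The law (1) satisfies (6) with $\kappa=V=\Delta$, and (7) whenever $D\le\varepsilon$. For plane strain with Poisson's ratio $0.3$ one has $\beta=2/7$. Then (8) holds if $\Delta\le11\mathscr F_0$ and $\Delta\le0.53\,T_2^0/g$ on $Z$. Since $g$ stands for the contact pressure, drops of realistic size are admitted. If the drop in (1) is reduced below $\varepsilon^2/2$, where $\varepsilon\le1$, then (7) and the hypothesis of (iii) hold for *every* $D>0$.

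**Theorem 2** *Any pressed data $(\alpha,\mathbf F)$ are the limit in $C^\infty$ of regular data $(\alpha,\mathbf F_k)$ with the same shape. These can be chosen so that the changes in $u^0$ and $t_2^0$ tend to zero uniformly.*

**Remark 2** To obtain examples, take a smooth displacement, zero near the top, which satisfies (4) for $\mathscr F_0$ with $w=0$, $t_2$ large and $u(a)<0<u(b)$. Read off $\mathbf F$ and $\mathbf P$. Theorem 2 then yields regular data with at least two fronts, for which the second condition in (8) holds with any prescribed $\kappa$.

## 3 Reduction to the Contact Boundary

In this section $\theta$ stays near $\theta_0$, and $0\le\mathscr F\le\mathscr F_0+\Delta$ is Lipschitz.

**Lemma 1** *The solutions of $(\mathscr P)$ are bounded in $\mathbf V$, and their traces $u,w$ are bounded in $C^{0,\nu}([a,b])$ for some $\nu\in(0,1)$, independently of $C_L$. Moreover $u',w',t_1,t_2\in H^{1/2}_{loc}(a,b)$, so that (4) holds a.e.*

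*Proof* The first bound follows by taking $\mathbf v=\mathbf 0$.

For $x_0\in[a,b]$ and small $\rho$ put $R_\rho=R\cap(I_\rho\times(0,\rho))$. Let $\eta$ be a cut-off equal to 1 on $R_\rho$ and to 0 outside $R_{2\rho}$, with $|\nabla\eta|\le C/\rho$. Let $\mathbf c$ be the mean of $(u,w)$ over the bottom of $R_{2\rho}\setminus R_\rho$. Since $c_2\ge0$, the field $\mathbf y-\eta^2(\mathbf y-\mathbf c)$ belongs to $\mathbf K$. We test with it and use coercivity for $\eta(\mathbf y-\mathbf c)$, Poincaré's inequality, and the boundedness of $\psi$ and of the coefficients of $L_\theta$. This gives

$$\int_{R_\rho}|\nabla\mathbf y|^2\le C\int_{R_{2\rho}\setminus R_\rho}|\nabla\mathbf y|^2+C\rho^2 .$$

Hole filling yields $\int_{R_\rho}|\nabla\mathbf y|^2\le C\rho^{2\nu}$. The trace inequality and Campanato's criterion give the Hölder bound.

Now let $\eta$ vanish near the top and the vertical sides, and put $\mathbf d=\mathbf y(\cdot+h\mathbf e_1)-\mathbf y$. Test $(\mathscr P)$ with $\mathbf y+\eta^2\mathbf d$, test its translate with $\mathbf y(\cdot+h\mathbf e_1)-\eta^2\mathbf d$, and add. By convexity of $|\cdot|$, the friction terms contribute at most

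$$\int\eta^2|\psi(\cdot+h)-\psi|\,|d_1|\,dx\le C(1+C_L)\int\eta^2(d_1^2+h^2)\,dx.$$

This is absorbed by means of $\|v\|^2_{L^2(\partial R)}\le\delta\|\nabla v\|_{L^2}^2+C_\delta\|v\|_{L^2}^2$. Hence $\|\eta\mathbf d\|=O(h)$, that is, $\eta\,\partial_1\mathbf y\in\mathbf H^1$. The equilibrium equations control $\partial_2^2\mathbf y$, and the trace theorem concludes the proof. □

The $H^{1/2}$ norms just obtained depend on $C_L$. Only their finiteness will be used.

**Lemma 2** *Let $\chi\in C_c^\infty(a,b)$ be equal to 1 near a compact set $K$. If $\mathbf u\in\mathbf H^1(\Omega(\alpha))$ solves $-\operatorname{div}\tau(\mathbf u)=\mathbf F$, then near $K$*

$$t_1=\Lambda(\chi u)-\beta w'+r_1,\qquad t_2=\Lambda(\chi w)+\beta u'+r_2, \tag{9}$$

*with smooth $r_1,r_2$. For each $k$ there is $N_k$ such that $r_i\in C^k(K)$ is bounded and Lipschitz as a function of $(\theta,\mathbf y)$ in bounded subsets of $C^{N_k}\times\mathbf H^1(R)$.*

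*Proof* Subtracting the volume potential of a smooth extension of $\mathbf F$ changes only $r_i$, and so does the shift by $\alpha$. We may therefore use Somigliana's identity $\frac12\mathbf u+\mathcal K\mathbf u=\mathcal V\mathbf T$ on $\Gamma_c$; see [12, Sect. 2.2] for the kernels and [15] for weak solutions.

Let $\mathbf e=(\mathbf x-\mathbf z)/|\mathbf x-\mathbf z|$ and $\mathbb J(v_1,v_2)=(-v_2,v_1)$. In our units the kernel of $\mathcal V$ is $-\frac1{2\pi}\log|\mathbf x-\mathbf z|\,\mathbb I$ plus a multiple of $\mathbf e\otimes\mathbf e$. The kernel of $\mathcal K$ is $\frac\beta{2\pi}\mathbb J\,\partial_{s_{\mathbf z}}\log|\mathbf x-\mathbf z|$ plus a combination of $\mathbb I$ and $\mathbf e\otimes\mathbf e$ multiplied by $\partial_{n_{\mathbf z}}\log|\mathbf x-\mathbf z|$.

For $\mathbf x=(x,\alpha(x))$ and $\mathbf z=(y,\alpha(y))$, the quantities

$$\log|\mathbf x-\mathbf z|-\log|x-y|,\qquad\mathbf e\otimes\mathbf e,\qquad\partial_{n_{\mathbf z}}\log|\mathbf x-\mathbf z|$$

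are smooth functions of the first and second divided differences of $\alpha$. They are thus smooth in $(x,y)$. The rest of the boundary, where $\chi\neq1$, also contributes smooth kernels. Differentiating the identity, we find that

$$\mathbf f=(\chi\mathbf u)'-\beta\,\mathbb J\Lambda(\chi\mathbf u)+\mathcal H(\chi\mathbf t)\in\mathbf H^{-1/2}(\mathbb R)$$

is smooth near $K$. Green's formula turns each pairing with $\mathbf T$ into an integral over $R$. Hence $\mathbf f$ is Lipschitz in $(\theta,\mathbf y)$, both in $\mathbf H^{-1/2}(\mathbb R)$ and in $C^{k+1}$ near $K$. Since $\mathcal H$ is pseudolocal and $\mathcal H\mathbf f=\Lambda(\chi\mathbf u)+\beta\mathbb J(\chi\mathbf u)'-\chi\mathbf t$, the assertion follows. □

We fix $N=\max\{N_2,3\}$. The coupling in (9) will be handled through

$$q_1=\beta_*u'+\beta t_2,\qquad q_2=\beta_*w'-\beta t_1 .$$

In these variables (9) becomes

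$$t_1=\beta_*(\Lambda(\chi u)+r_1)-\beta q_2,\qquad t_2=\beta_*(\Lambda(\chi w)+r_2)+\beta q_1 . \tag{10}$$

Also $q_1=u'+\beta\Lambda(\chi w)+\beta r_2$ and $q_2=w'-\beta\Lambda(\chi u)-\beta r_1$. Let $\eta\in C_c^\infty(a,b)$. Taking $\chi=1$ near its support and commuting $\eta$ with $\mathcal H$, we obtain on all of $\mathbb R$

$$\mathcal H(\eta q_i)=\eta t_i+h_i,\qquad\|h_i\|_{H^2(\mathbb R)}\le C_\eta,\qquad i=1,2, \tag{11}$$

with $C_\eta$ independent of $C_L$.

We need two maximum principles.

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. Let $c>0$, $v\in H^1(\mathbb R)$ and $v\le c_0c\rho$ on $\mathbb R$. If $\Lambda v\le-c$ a.e. on $I_\rho\cap\{v>0\}$, then $v\le0$ on $I_{\rho/2}$.*

*Proof* By scaling, for a suitable $c_0$ there is a cut-off $\eta$, supported in $I_\rho$ and equal to 1 on $I_{\rho/2}$, with $|\Lambda\eta|\le(2c_0\rho)^{-1}$. Put $f=v+c_0c\rho\,\eta$ and $z=(f-c_0c\rho)^+$. Then $z$ vanishes outside $I_\rho\cap\{v>0\}$. By (2), $0\le\langle\Lambda f,z\rangle\le-\frac c2\int z$, so $z=0$. □

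**Lemma 4** *Let $f,\sigma\in H^{1/2}(\mathbb R)$ and $v\in H^1(\mathbb R)$ have compact supports, with $\sigma,v\ge0$. Let $0\le\delta<\frac34M$. Assume that*

(a) *$v'\le f+\delta$ a.e., or $-v'\le f+\delta$ a.e.;*

(b) *$\Lambda f=\pm\sigma'+h$ with $h\in L^2_{loc}(\mathbb R)$;*

(c) *a.e. on $\{f<-M\}$ one has $\sigma=0$ and $\pi v|h|<(\frac34|f|-\delta)^2$.*

*Then $f\ge-M$ a.e.*

*Proof* By reflection we may assume the first alternative in (a). Put $z=(-f-M)^+$. As $\sigma z=0$,

$$\langle\sigma',z\rangle=\lim_{l\to0}\frac1l\int\sigma(x+l)z(x)\,dx .$$

The limit from the right is nonnegative and that from the left is nonpositive, so both are zero. Hence $-\langle\Lambda f,z\rangle\le\int|h|z<\infty$.

On the other hand, (2) gives

$$-\langle\Lambda f,z\rangle=\frac1\pi\int\!\!\int_0^\infty\frac{e(x,s)}{s^2}\,ds\,dx,\qquad e(x,s)=\big(f(x+s)-f(x)\big)\big(z(x)-z(x+s)\big)\ge0 .$$

By (a), $v'\ne0$ and hence $v>0$ a.e. on $\{z>0\}$. Fix such a point $x$, and put $j=f(x+s)-f(x)$. Then

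$$e(x,s)=j\min\{j,z(x)\}\ge z(x)\big(j-\tfrac14z(x)\big).$$

Further, $z(x)\le|f(x)|$, and (a) together with $v\ge0$ gives $\int_0^lf(x+s)\,ds\ge-v(x)-\delta l$. With $A=\frac34|f(x)|-\delta$ we obtain $\int_0^le\,ds\ge z(x)(Al-v(x))$. Therefore

$$\int_0^\infty\frac e{s^2}\,ds=\int_0^\infty\frac2{l^3}\int_0^le\,ds\,dl\ge2z(x)\int_{v(x)/A}^\infty\frac{Al-v(x)}{l^3}\,dl=\frac{A^2}{v(x)}\,z(x).$$

Thus $\int_{\{z>0\}}\big(A^2/(\pi v)-|h|\big)z\le0$, and (c) forces $z=0$. □

## 4 Constant Coefficient: Fronts and Regular Data

For pressed data $w^0=0$ near $Z$. By (9), the slip then solves a scalar problem of the following kind.

**Lemma 5** *Let $W\subset\mathbb R$ be open, $r,\psi\in C^\infty(W)$ and $\psi>0$. Let $u\in H^{1/2}(\mathbb R)\cap L^\infty(\mathbb R)$ and $u'\in H^{1/2}_{loc}(W)$. Suppose that $t=\Lambda u+r$ satisfies $|t|\le\psi$ and $tu=-\psi|u|$ in $W$. Then $u\in C^1(W)$ and $t\in C(W)$.*

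*If $u(x_0)=0$ and $t(x_0)\le0$, then near $x_0$ one has $0\le u\le C|x-x_0|^{3/2}$, and one of the following cases occurs:*

(a) *$|t|<\psi$ and $u=0$ near $x_0$;*

(b) *on one side of $x_0$, $|t|<\psi$ and $u=0$, while on the other side $|u'|\sim c|x-x_0|^{1/2}$ with $c>0$;*

(c) *$x_0$ is degenerate: $u=O(|x-x_0|^2)$ and $t+\psi=O(|x-x_0|^{3/2})$.*

*Moreover, $r_\rho:=t-\Lambda(\chi_\rho u)$ satisfies $\sup_{I_\rho}|r_\rho-t(x_0)|\to0$ as $\rho\to0$. Symmetric statements hold if $t(x_0)\ge0$.*

*Proof* Where $u\ne0$, the function $\Lambda u$ is smooth and so is $u$. Let $u(x_0)=0$.

We first show that $u$ has one sign near $x_0$. The mean oscillations of $u'$ and $t$ on $I_\rho$ tend to zero, since both functions lie in $H^{1/2}_{loc}$. Thus $u=m_\rho(x-x_0)+o(\rho)$ on $I_\rho$, where $m_\rho$ is the mean of $u'$. If $m_\rho\not\to0$, then along a sequence of radii $u$ has opposite signs on the two outer quarters of $I_\rho$. There $t=\psi$ and $t=-\psi$, respectively, which contradicts the vanishing oscillation. Hence $u=o(|x-x_0|)$.

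Since $r_\rho=r+\Lambda((1-\chi_\rho)u)$, it follows that

$$\operatorname*{osc}_{I_\rho}r_\rho\le C\rho\Big(1+\int_{|y-x_0|>2\rho}\frac{|u(y)|}{|y-x_0|^3}\,dy\Big)\to0 .$$

Fix a small $\rho$. If $r_\rho(x_0)\le0$, then $\Lambda(\chi_\rho u)\ge\psi(x_0)/2$ on $I_\rho\cap\{u<0\}$. Lemma 3, applied to $-\chi_\rho u=o(\rho)$, gives $u\ge0$ on $I_{\rho/2}$. In the opposite case $u\le0$ there.

Suppose that $u\ge0$ near $x_0$, and let $\eta$ be a cut-off supported there. Put $\sigma=t+\psi\ge0$ and $f=\eta u'$. Then $\sigma f=0$ a.e., and $\mathcal Hf=\eta\sigma+h$ with $h=[\mathcal H,\eta]u'-\eta(r+\psi)\in\bigcap_kH^k(\mathbb R)$. The classical identity $(\mathcal Hf)^2-f^2=2\mathcal H(f\mathcal Hf)$ becomes

$$\eta^2Q=-h^2-2[\mathcal H,h]f,\qquad Q:=u'^2-\sigma^2 . \tag{12}$$

So $Q$ is smooth, $|u'|=\sqrt{Q^+}$ and $\sigma=\sqrt{Q^-}$. Where $Q>0$ we have $\sigma=0$, so $u$ is smooth there. Hence $u'$ and $t$ are continuous, $u'(x_0)=0$, $Q(x_0)\le0$ and $u=O(|x-x_0|^{3/2})$. The case $u\le0$ is symmetric.

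If $t(x_0)\le0$, continuity gives $t<\psi$, and thus $u\ge0$, nearby. The case $Q(x_0)<0$ is (a), and a simple zero of $Q$ is (b). Let $Q(x_0)=Q'(x_0)=0$. If $Q''(x_0)<0$, then $u=0$ nearby. So $\sigma$ is smooth, which is incompatible with $\sigma\sim c|x-x_0|$. Therefore $Q''(x_0)\ge0$, and (c) follows.

Finally, (3) gives $\Lambda(\chi_\rho u)(x_0)=O(\rho^{1/2})$, which proves the statement on $r_\rho$. □

Consequently, pressed data are regular exactly when $Z$ contains no degenerate point. The fronts of regular data are of type (b).

*Proof (Theorem 2)* Choose a finite union $W$ of open intervals with $Z\subset W\Subset(a,b)$ and $t_2^0\ge c>0$ near $\overline W$. Let $\chi=1$ near $\overline W$. Write $u=\chi u^0$, $t=t_1^0=\Lambda u+r$ and $\psi=\mathscr F_0G^0$.

*Step 1: a monotone family.* For $\zeta\in\mathbb R$ let $u_\zeta$ minimize

$$\tfrac12\langle\Lambda v,v\rangle+\int_W\big((r-\zeta)v+\psi|v|\big)\,dx$$

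among all $v\in H^{1/2}(\mathbb R)$ equal to $u$ outside $W$. For $\zeta=0$ the minimizer is $u$. The function $t_\zeta=\Lambda u_\zeta+r-\zeta$ satisfies the friction law in $W$.

Let $\zeta<\zeta'$ and $v=u_{\zeta'}-u_\zeta$. Then $\Lambda v=t_{\zeta'}-t_\zeta+\zeta'-\zeta$ and $(t_{\zeta'}-t_\zeta)v\le0$ in $W$. The function $\phi=\sqrt{((x-a)(b-x))^+}$ satisfies $\Lambda\phi=1$ in $(a,b)$. Testing with $v^-$ and with $(v-(\zeta'-\zeta)\phi)^+$ gives

$$0\le u_{\zeta'}-u_\zeta\le(\zeta'-\zeta)\phi . \tag{13}$$

The difference quotient argument of Lemma 1 applies to the harmonic extension of $u_\zeta$. Hence Lemma 5 applies to $u_\zeta$.

*Step 2: for a.e. $\zeta$ there is no degenerate point.* By symmetry we consider only points with $t_\zeta=-\psi$. For $j\in\mathbb N$ let $\mathscr E_j$ be the set of pairs $(x,\zeta)$ such that $u_\zeta(x)=0$ and

$$u_\zeta\ge0,\qquad t_\zeta+\psi\le j|\cdot-x|^{3/2}\qquad\text{on }(x-1/j,x+1/j)\subset W.$$

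Every degenerate pair belongs to some $\mathscr E_j$. Take $(x,\zeta),(x',\zeta')\in\mathscr E_j$ with $\zeta<\zeta'$ and $|x-x'|<1/j$. By (13), the nonnegative function $u_{\zeta'}-u_\zeta$ vanishes at $x'$. So (3) gives

$$\zeta'-\zeta\le t_\zeta(x')-t_{\zeta'}(x')\le j|x-x'|^{3/2}.$$

Cover $W$ by $O(l)$ intervals of length $1/l$. The values of $\zeta$ occurring in $\mathscr E_j$ are then seen to have outer measure $O(l^{-1/2})$, hence measure zero.

*Step 3: $u_\zeta\to u$ in $C^1_{loc}(W)$ as $\zeta\to0$.* On compact subsets of $W\setminus Z$, (13) gives $t_\zeta=t$ for small $\zeta$. There $\Lambda(u_\zeta-u)=\zeta$, so the convergence holds in $C^\infty$.

Let $x_0\in Z$ with, say, $t(x_0)\le0$. By Lemma 5 and (13), for a small fixed $\rho$ and small $\zeta$ we have $\Lambda(\chi_\rho u_\zeta)\ge\psi(x_0)/2$ on $I_\rho\cap\{u_\zeta<0\}$. Lemma 3 gives $u_\zeta\ge0$ on $I_{\rho/2}$. Then (12) shows that $Q_\zeta\to Q$, so $|u_\zeta'|\to|u'|$ uniformly near $x_0$. As $u'=0$ on $Z$, the claim follows.

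*Step 4: construction of the load.* Let $\zeta\to0$ through values without degenerate points. Take a cut-off $\eta\in C_c^\infty(W)$ equal to 1 near $Z$, and put $v=\eta(u_\zeta-u)$. For small $\zeta$ the functions

$$\tilde u=u^0+v,\qquad\tilde w=w^0,\qquad\tilde t_1=t_1^0+\eta(t_\zeta-t),\qquad\tilde t_2=t_2^0+\beta v'$$

satisfy (4) for $\mathscr F_0$ and all conditions of Definition 1. It remains to realize them by a displacement.

Solve the homogeneous Lamé system with the boundary values $(v,0)$ on $\Gamma_c$ and zero elsewhere. Multiply the solution by a fixed cut-off which equals 1 near the arc over $\overline W$ and vanishes near the other three sides. The resulting field $\mathbf z$ tends to zero in $\mathbf H^1$, and $\operatorname{div}\tau(\mathbf z)\to0$ in $C^\infty$ by elliptic regularity.

By Lemma 2, the vector $\mathbf t$ of $\mathbf z$ equals $(\Lambda v,\beta v')$ up to a term which tends to zero in $C^\infty_{loc}(a,b)$. Near $Z$ we have

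$$\Lambda v-\eta(t_\zeta-t)=\zeta-\Lambda\big((1-\eta)(u_\zeta-u)\big)\to0\quad\text{in }C^\infty,$$

and away from $Z$ Step 3 applies. So the vector $\mathbf t$ of $\mathbf u^0+\mathbf z$ differs from $\tilde{\mathbf t}$ by a function tending to zero in $C_c^\infty(a,b)$.

To remove this difference, add the field $\mathbf z'=(x_2-\alpha(x_1))\mathbf b(x_1)$, cut off away from $\Gamma_c$. It vanishes on the boundary, and its traction on $\Gamma_c$ is a smooth invertible matrix times $\mathbf b$. For the appropriate $\mathbf b$, the field $\mathbf u^0+\mathbf z+\mathbf z'$ solves the contact problem with the load $\mathbf F-\operatorname{div}\tau(\mathbf z+\mathbf z')$. After smooth extension, this load tends to $\mathbf F$ in $C^\infty$. □

## 5 Stability Analysis

The hypotheses of Theorem 1 are now in force. We call $(\mathscr F_n,\theta_n,\mathbf y_n)$ an *approximating sequence* if $\mathbf y_n$ solves $(\mathscr P)$ for $\mathscr F_n,\theta_n$, and

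$$\mathscr F_n\in\mathfrak F_{\varepsilon_n},\qquad\varepsilon_n\to0,\qquad|\theta_n-\theta_0|\to0,\qquad\|\mathbf y_n-\mathbf y^0\|\to0 .$$

No minimality is assumed. We omit the index $n$. Assertions are meant for all large $n$, and constants do not depend on $n$.

By Lemmas 1 and 2, $(u,w)\to(u^0,w^0)$ uniformly and $r_i\to r_i^0$ in $C^2(K)$. On compact subsets of $(a,b)\setminus Z$, the function $t_1=\mp G\mathscr F(|u|)$ is bounded in $C^{0,\nu}$, because $|\mathscr F'(s)|\le\kappa/s$. By (11), so is $q_1$. Since $q_1$ converges in distributions,

$$q_1\to q_1^0\quad\text{locally uniformly in }(a,b)\setminus Z. \tag{14}$$

### 5.1 Persistence of Contact and Sticking

**Proposition 1** *Along an approximating sequence, each $x_0\in Z$ has a fixed neighbourhood in which $w=0$ and $|u'|\le C$. In this neighbourhood $u=0$ if $x_0$ is an interior point of $Z$. If $x_0$ is a front, then $u\ge0$ or $u\le0$ there, according to the sign of $u^0$.*

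*Proof* The reflection $(x,u,t_1)\mapsto(-x,-u,-t_1)$ preserves (4) and (9). So we may assume $t_1^0(x_0)\le0$. Put $p=t_2^0(x_0)$ and $G_*=G^0(x_0)$. Let $\delta>0$ be small; the requirements on it will not involve $\rho$ or $n$.

We use (9) with $\chi=\chi_\rho$. Let $\eta$ be a cut-off supported in $I_{\rho/2}$, equal to 1 on $I_{\rho/4}$, with $|\eta'|\le C/\rho$. We have $q_1^0(x_0)=\beta p>0$ and, for small $\rho$, $r_2^0=t_2^0-\beta(u^0)'$. By Lemma 5 we can therefore fix $\rho$ so that $w^0=0$, $u^0\ge0$ and $q_1^0\ge0$ on $I_{3\rho}$, and so that, for large $n$,

$$|r_1-t_1^0(x_0)|+|r_2-p|+|G-G_*|+|\eta'u|<\delta\quad\text{on }I_\rho. \tag{15}$$

*Step 1: a bound for $q_2$.* Let $\Psi=(\mathscr F_0+\Delta)G\ge|t_1|$. For either sign put

$$f=\chi(\beta\Psi\pm q_2),\qquad v=\beta_*\chi w,\qquad\sigma=\chi t_2 .$$

Then $f\ge\pm\beta_*\chi w'$, so $\pm v'\le f+o(1)$. On $\{f<0\}$ we have $w'\ne0$, hence $w>0$ and $\sigma=0$ a.e. By (11), $\Lambda f=\pm\sigma'+h$ with $|h|\le C$. Since $v\to0$ uniformly, Lemma 4 applies with $M=\delta$ and with $o(1)$ in place of its parameter $\delta$. It yields

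$$|q_2|\le\beta\Psi+\delta\quad\text{on }I_\rho .$$

*Step 2: no reverse slip.* On $I_\rho\cap\{u<0\}$ we have $t_1=\psi$. By (10), (15) and Step 1,

$$\beta_*\Lambda(\chi u)=\psi+\beta q_2-\beta_*r_1\ge G\,(\beta_*\mathscr F_0-\beta^2\Delta)-2\delta-o(1).$$

By (8), this is at least $c>0$ for small $\delta$. Since $-\chi u\le o(1)$, Lemma 3 gives $u\ge0$ on $I_{\rho/2}$.

*Step 3: no opening.* We apply Lemma 4 with

$$f=\eta q_1,\qquad v=\beta_*\eta u,\qquad\sigma=\eta(t_1+\psi),\qquad M=\beta_*(p-2\delta)/\beta .$$

Since $t_2\ge0$, (15) gives $v'\le f+\delta$. By (11), $\Lambda f=\sigma'+h$ with $h=h_1'-(\eta\psi)'$.

Consider the set $\{f<-M\}$. There $q_1<-M$ and $u'<0$, so $u>0$ and $\sigma=0$ a.e. Moreover $t_2\le3\delta$ a.e. on this set. Indeed, $t_2=0$ where $w>0$, and where $w=0$ relations (3) and (10) give $t_2\le\beta_*(p+\delta)-\beta M$. Hence $\beta_*|u'|\le|q_1|+3\delta$. By (6), $|(\mathscr F(u))'|\le\kappa|u'|/u$. Consequently

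$$v|h|\le Cv+\kappa(G_*+\delta)(|f|+3\delta)\quad\text{a.e. on }\{f<-M\}.$$

By (14) and $q_1^0\ge0$, this set lies eventually in any given neighbourhood of $Z$. So $Cv\to0$ uniformly on it.

For $\delta=0$, (8) gives $M\ge6\kappa G_*$. Thus, whenever $|f|\ge M$,

$$\pi\kappa G_*|f|\le\tfrac\pi6|f|^2,\qquad\text{and}\qquad\tfrac\pi6<\tfrac9{16}.$$

Therefore condition (c) holds for small $\delta$ and large $n$. We conclude that $q_1\ge-M$ on $I_{\rho/4}$.

On $I_{\rho/4}\cap\{w>0\}$, (10) now gives $\Lambda(\chi w)\le-r_2+p-2\delta\le-\delta$. Since $\chi w\to0$ uniformly, Lemma 3 shows that $w=0$ on $I_{\rho/8}$.

*Step 4: the slope.* On $I_{\rho/8}$ we now have $t_1=\Lambda(\chi u)+r_1$. Let $\eta_1$ be a cut-off supported there and equal to 1 near $x_0$. Then $\mathcal H(\eta_1u')-\eta_1t_1$ is bounded in $H^2(\mathbb R)$. Take

$$f=\pm\eta_1u',\qquad v=\eta_1u,\qquad\sigma=\eta_1(t_1+\psi).$$

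Conditions (a) and (b) of Lemma 4 hold, with a constant in place of $\delta$. On $\{f\ne0\}$ we have $\sigma=0$ and $v|h|\le C(1+|f|)$ a.e. So (c) holds for a large fixed $M$, and $|\eta_1u'|\le M$.

*Step 5: sticking.* Let $x_0$ be an interior point of $Z$. Then $\mathscr F_0G_*+t_1^0(x_0)>0$, and we may assume $I_{3\rho}\subset Z$. For small $\delta$ we obtain $\Lambda(\chi u)=-\psi-r_1\le-c$ on $I_{\rho/8}\cap\{u>0\}$. Since $\chi u\to0$ uniformly, Lemma 3 gives $u=0$ on $I_{\rho/16}$. □

### 5.2 Comparison of Two Solutions at a Front

Consider two approximating sequences with the same laws $\mathscr F_n$, the second one marked by bars. At a given front, choose a cut-off $\chi$ supported in a small neighbourhood in which Proposition 1 holds for both sequences. Let $\chi=1$ near a compact interval $I$ centred at the front, and put

$$d=\|u-\bar u\|_{L^2(a,b)}+\|r_1-\bar r_1\|_{C(I)}+\|G-\bar G\|_{C(I)}. \tag{16}$$

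Note that $d\to0$.

**Proposition 2** *There is a fixed interval $I_\rho$ around the front such that*

$$\int_{I_\rho}\big|\mathscr F(|u|)-\mathscr F(|\bar u|)\big|\,|u-\bar u|\,dx\le Cd^2 .$$

*Proof* Write $u,\bar u,u^0$ for their products with $\chi$. As $w=\bar w=0$, the problem is scalar, and we may change the signs of $u$ and of $x$ separately. So let the front be at 0, with $u^0=0$ on the left and $u^0\ge cx^{3/2}$ on the right half of $I$. Then $u\ge0$ on $\mathbb R$ and

$$\Lambda u+G\mathscr F(u)+r_1\ge0\ \text{ on }I,\quad\text{with equality where }u>0. \tag{17}$$

The same holds for $\bar u$. Let $C_0$ bound $(\mathscr F_0+\Delta)|G'|+|r_1'|$ on $I$ for both sequences.

*Step 1: choice of $\rho$.* Put $k(x)=\frac1\pi\min\{x^{-2},(2\rho)^{-2}\}$. For $x\in[-\rho,2\rho]$,

$$(k*u^0)'(x)=\frac2\pi\int_{x+2\rho}^\infty\frac{u^0(y)}{(y-x)^3}\,dy\ge\frac{2}{\pi(6\rho)^3}\int_{4\rho}^{5\rho}u^0\ge c\rho^{-1/2}.$$

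Fix $\rho$ so small that this exceeds $C_0+3$, that $I_{5\rho}\subset I$, and that $(u^0)'>0$ on $(0,5\rho]$. For large $n$ we then have

$$(k*\bar u)'\ge C_0+2\ \text{ on }[-\rho,2\rho],\qquad u=0\ \text{ on }(-\infty,-\rho/2], \tag{18}$$

$$\bar u'\ge c>0\ \text{ on }[\rho,4\rho],\qquad|u-\bar u|\le Cd\ \text{ on }[\rho,3\rho]. \tag{19}$$

Here (18) follows from uniform convergence and Proposition 1. The first part of (19) follows from (14), since $\bar q_1=\bar u'+\beta\bar r_2$.

For the second part, note that $u,\bar u\ge c$ on $[\rho/2,5\rho]$. Hence (6) and (17) give $|\Lambda(u-\bar u)|\le C(|u-\bar u|+d)$ there. For a cut-off $\eta$ supported in this interval, $[\Lambda,\eta]$ is bounded on $L^2$. Thus $\|\eta(u-\bar u)\|_{H^1}\le Cd$, as required.

*Step 2: sliding.* We claim that, for a sufficiently large constant $C_1$,

$$u(x)\le\bar u(x+\xi)\qquad\text{for }x\le\rho,\quad C_1d<\xi\le\rho . \tag{20}$$

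Put $v=u-\bar u(\cdot+\xi)$. By (18) and (19), $v\le0$ on $(-\infty,-\rho/2]\cup[\rho,3\rho]$ for all these $\xi$. The function $m(\xi)=\max_{[-\rho/2,\rho]}v^+$ is continuous. Also $m(\rho)=0$, because $u^0(x+\rho)>u^0(x)$ on $[-\rho/2,\rho]$.

Suppose that $m(\xi)>0$. Let $z=v^+$ on $(-\infty,3\rho]$ and $z=0$ elsewhere. On $\{z>0\}$ we have $u>0$ and $0<v\le m(\xi)$. So (17) gives

$$\Lambda v\le C_0\xi+Cd+C\,C_L\,m(\xi)\quad\text{a.e. on }\{z>0\}. \tag{21}$$

In (2), split the kernel $1/(\pi x^2)$ into $k$ and a nonnegative remainder supported in $|x|\le2\rho$. The remainder involves only points not exceeding $3\rho$, where $z=v^+$. Its contribution is therefore nonnegative. Since $vz\ge0$, we obtain $\langle\Lambda v,z\rangle\ge-\int z\,(k*v)$. By (18), on the support of $z$,

$$-k*v=k*\big(\bar u(\cdot+\xi)-\bar u\big)-k*(u-\bar u)\ge(C_0+2)\xi-Cd .$$

Comparison with (21) gives $2\xi\le Cd+C\,C_L\,m(\xi)$. If $C_1\ge C$, then

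$$m(\xi)>0\quad\Longrightarrow\quad\xi\le C\,C_L\,m(\xi).$$

For each fixed $n$ the modulus $C_L$ is finite. Hence the continuous function $m$ cannot leave the value zero on $(C_1d,\rho]$, and (20) follows. The constant $C_1$ does not involve $C_L$.

*Step 3: conclusion.* Inequality (20) holds also with $u$ and $\bar u$ interchanged. The slope bound of Proposition 1 then gives $|u-\bar u|\le Cd$ on $I_\rho$.

For $s>0$ consider the set $\{x\in I_\rho\mid\bar u(x)\le s<u(x)\}$. By (20), no two of its points are at a distance in $(C_1d,\rho]$. Its measure is therefore at most $2C_1d$. The same is true with the roles reversed, and Fubini's theorem yields

$$\int_{I_\rho}|\mathscr F(u)-\mathscr F(\bar u)|\,dx\le4C_1d\int_0^\infty|\mathscr F'|\le4C_1Vd .$$

Together with $|u-\bar u|\le Cd$ this proves the assertion. □

### 5.3 Uniqueness and Lipschitz Continuity

We shall use that finitely many points are negligible in $\mathbf V$. Let $\Sigma\subset\overline R$ be finite and let $l=\min\{\operatorname{dist}(\cdot,\Sigma),\frac1{10}\}$. The Lipschitz cut-offs

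$$\eta_j=\min\{1,(j+1-\log\log(1/l))^+\}$$

vanish near $\Sigma$. Their gradients are bounded by $1/(l|\log l|)$ and are supported in shrinking neighbourhoods of $\Sigma$. By the two-dimensional Hardy inequality, $\mathbf v/(l\log l)\in\mathbf L^2(R)$ for $\mathbf v\in\mathbf V$. Hence

$$\eta_j\mathbf v\to\mathbf v\quad\text{in }\mathbf V. \tag{22}$$

*Proof (Theorem 1)* We first show that there are $\varrho,C>0$ such that

$$\|\mathbf y-\bar{\mathbf y}\|\le C|\theta-\bar\theta| \tag{23}$$

whenever $\mathscr F\in\mathfrak F_\varrho$, the data lie within $\varrho$ of $\theta_0$, and the corresponding solutions lie within $\varrho$ of $\mathbf y^0$.

Otherwise there are two approximating sequences with the same laws, for which $e=\|\mathbf y-\bar{\mathbf y}\|>0$ and $|\theta-\bar\theta|=o(e)$. Passing to a subsequence, let $\mathbf v_n=(\mathbf y-\bar{\mathbf y})/e\rightharpoonup\mathbf v$ in $\mathbf V$.

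For a Lipschitz cut-off $\eta$, test the two problems with $\mathbf y-\eta(\mathbf y-\bar{\mathbf y})$ and $\bar{\mathbf y}+\eta(\mathbf y-\bar{\mathbf y})$. Adding, we get

$$B_{\theta_0}(\mathbf v_n,\eta\mathbf v_n)\le o(1)+\frac C{e^2}\int_a^b\eta\,\big|\mathscr F(|u|)-\mathscr F(|\bar u|)\big|\,|u-\bar u|\,dx . \tag{24}$$

Outside any fixed neighbourhood of the fronts the integral is $o(e^2)$. Indeed, on the part lying in $Z$ we have $u=\bar u=0$ by Proposition 1. On the remaining part $|u|,|\bar u|\ge c>0$, and (7) applies.

Take $\eta=\eta_j$, with $\Sigma$ the set of fronts. The left-hand side of (24) is a nonnegative quadratic form in $\nabla\mathbf v_n$ plus a term which converges by Rellich's theorem. Hence $B_{\theta_0}(\mathbf v,\eta_j\mathbf v)\le0$, and (22) gives $\mathbf v=\mathbf 0$.

It follows that $d=o(e)$ at every front. For the first term in (16) this is the compactness of the trace, and for the third it is clear. By Lemma 2, $(r_1-\bar r_1)/e$ is bounded in $C^2(I)$. It tends to zero in distributions by (9) and Green's formula, because $\mathbf v_n\rightharpoonup\mathbf 0$. So it tends to zero uniformly.

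Now take $\eta=1$ in (24). By Proposition 2, the right-hand side tends to zero. This contradicts coercivity, since $\|\mathbf v_n\|=1$. Thus (23) holds.

For $\mathscr F\in\mathfrak F_\varepsilon$ we have $|\Phi(s)-\mathscr F_0s|\le\varepsilon(s+\Delta+\varepsilon)$. Hence, as $\varepsilon\to0$ and $\theta\to\theta_0$, the energy (5) converges uniformly on bounded sets to the strongly convex energy minimized by $\mathbf y^0$. The minimizers are bounded by Lemma 1. So for small $\varepsilon\le\varrho$ all of them lie within $\varrho$ of $\mathbf y^0$, and (23) gives (i) and (ii).

Finally, testing the problems for $\mathbf y$ and $\mathbf y^0$ with each other gives

$$\|\mathbf y-\mathbf y^0\|\le C\big(|\theta-\theta_0|+\sup|\mathscr F-\mathscr F_0|\big)$$

for every solution $\mathbf y$. For small $\varepsilon$ this proves (iii). □

## 6 Sensitivity Analysis

### 6.1 Continuous Setting

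Let $\theta_0=(\alpha_0,\mathbf F_0)$ satisfy the hypotheses of Theorem 1. Consider the shapes $\alpha_0+\sum_{i=1}^p\alpha_i\phi_i$, with smooth $\phi_i$ and a design vector $\boldsymbol\alpha\in\mathbb R^p$. Let $J:\mathbb R^p\times\mathbf V\to\mathbb R$ be continuously differentiable. By Theorem 1, the composite cost

$$\mathscr J_{\mathscr F}(\boldsymbol\alpha)=J\big(\boldsymbol\alpha,S_{\mathscr F}(\theta(\boldsymbol\alpha))\big)$$

is well defined and Lipschitz near $\mathbf 0$, uniformly in $\mathscr F\in\mathfrak F_\varepsilon$. So the implicit programming approach is available near $\theta_0$ for the states of least energy.

The adjoint generalized equation of [10] contains generalized derivatives of $\mathscr F$, which are unbounded in $\mathfrak F_\varepsilon$. In the continuous problem their total effect nevertheless vanishes in the limit. We prove this under the following strict complementarity condition.

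(SC) With finitely many exceptions, every point of $(a,b)$ has a neighbourhood on which $w^0>0$ or $t_2^0\ge c>0$.

It holds for the data of Remark 2. Put

$$\mathbf W=\{\mathbf v\in\mathbf V\mid v_1=0\text{ a.e. on }Z,\ \ v_2=0\text{ a.e. on }\{w^0=0\}\}.$$

Let the adjoint state $\mathbf p\in\mathbf W$ solve $B_{\theta_0}(\mathbf p,\mathbf v)=\langle\nabla_yJ(\mathbf 0,\mathbf y^0),\mathbf v\rangle$ for all $\mathbf v\in\mathbf W$. Writing $\partial_i$ for the derivative in $\alpha_i$ at $\mathbf 0$, define

$$\ell_i(\mathbf v)=\partial_iL(\mathbf v)-\partial_iB(\mathbf y^0,\mathbf v)-\mathscr F_0\int_a^b\partial_iG\,\operatorname{sgn}(u^0)\,v_1\,dx,\qquad\xi_i^0=\partial_iJ(\mathbf 0,\mathbf y^0)+\ell_i(\mathbf p).$$

**Theorem 3** *Assume (SC) and the hypotheses of Theorem 1. Let $\mathscr F_n\in\mathfrak F_{\varepsilon_n}$ with $\varepsilon_n\to0$, and let $\boldsymbol\alpha_n\to\mathbf 0$. Then every sequence of Clarke subgradients $\boldsymbol\xi_n\in\bar\partial\mathscr J_{\mathscr F_n}(\boldsymbol\alpha_n)$ converges to $\boldsymbol\xi^0$. In particular, if $\boldsymbol\alpha_n$ is Clarke stationary for $\mathscr J_{\mathscr F_n}$ on a closed convex set $\mathscr U_{ad}$, then*

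$$\mathbf 0\in\boldsymbol\xi^0+N_{\mathscr U_{ad}}(\mathbf 0).$$

*Proof* The Clarke subdifferential is the convex hull of the limits of gradients [6, Theorem 2.5.1]. So it suffices to show that

$$\big(\mathscr J_{\mathscr F_n}(\boldsymbol\alpha_n+h_n\mathbf e_i)-\mathscr J_{\mathscr F_n}(\boldsymbol\alpha_n)\big)/h_n\to\xi_i^0 \tag{25}$$

for all sequences as in the statement and all $h_n\to0_+$. The states $\mathbf y,\bar{\mathbf y}$ at these two designs form approximating sequences, by the convergence of the energies. By Theorem 1 (ii), the quotients $(\mathbf y-\bar{\mathbf y})/h_n$ are bounded. Let $\mathbf v$ be a weak cluster point.

Proposition 1 shows that $\mathbf v=\mathbf 0$ a.e. on $Z$. Let $x_0\notin Z$ have a neighbourhood on which $t_2^0\ge c$, and let $\chi$ be supported in it. By (10) and (14), $\beta_*\Lambda(\chi w)=-t_2^0+o(1)$ on $\{w>0\}$ near $x_0$. Lemma 3 gives $w=0$ near $x_0$, and likewise $\bar w=0$. Hence $\mathbf v\in\mathbf W$.

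Let $\Sigma$ consist of the two lower corners, the fronts and the exceptional points in (SC). Let $\boldsymbol\varphi\in\mathbf W$ vanish near $\Sigma$. The traces of $\varphi_1$ and $\varphi_2$ have compact supports in $\{u^0\ne0\}$ and $\{w^0>0\}$, respectively. So for large $n$

$$B_\theta(\mathbf y,\boldsymbol\varphi)+\int_a^bG\mathscr F(|u|)\operatorname{sgn}(u^0)\,\varphi_1\,dx=L_\theta(\boldsymbol\varphi),$$

and similarly for $\bar{\mathbf y}$. Subtract these equations and divide by $h_n$. By (7), the limit is $B_{\theta_0}(\mathbf v,\boldsymbol\varphi)=\ell_i(\boldsymbol\varphi)$.

By (22), this holds for all $\boldsymbol\varphi\in\mathbf W$. Thus $\mathbf v$ is uniquely determined, and $\langle\nabla_yJ(\mathbf 0,\mathbf y^0),\mathbf v\rangle=\ell_i(\mathbf p)$. Since $J$ is continuously differentiable, (25) follows. The last assertion holds because $N_{\mathscr U_{ad}}$ has a closed graph. □

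### 6.2 Algebraic Setting

The algebraic problem of [10] corresponds to the energy

$$\tfrac12\langle\mathbb A\mathbf v,\mathbf v\rangle-\langle\mathbf L,\mathbf v\rangle+\sum_i\omega_i\Phi(|(\mathbf v_\tau)_i|),$$

where $\mathbf v_\tau$ collects the tangential nodal displacements and $\omega_i>0$ are quadrature weights. Only the normal displacements are constrained. Let $\mathbb A_{ii}$ be the diagonal entry belonging to $(\mathbf v_\tau)_i$.

**Proposition 3** *Let $\mathscr F$ be given by (1), and let $\omega_i\Delta>D\,\mathbb A_{ii}$ along a path of designs. If a selection of local minimizers has $(\mathbf u_\tau)_i=0$ at one design of the path and $(\mathbf u_\tau)_i\ne0$ at another, then it is discontinuous.*

*Proof* For $0<|(\mathbf v_\tau)_i|<D$, the second derivative of the energy in this variable is $\mathbb A_{ii}-\omega_i\Delta/D<0$. So no local minimizer has $0<|(\mathbf u_\tau)_i|<D$. □

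On a fixed mesh the inequality in the hypothesis holds for all small $D$. A discrete front can then cross a node only by a jump. Under the hypotheses of Theorem 1, the continuous state of least energy has no such jumps.

## 7 Conclusion

For a homogeneous isotropic body with smooth regular data, a small Lipschitz modulus of the coefficient of friction is not needed in the continuous problem. Within the classes (6)–(7), the bounds (8), which are insensitive to steepness, make the state of least energy unique, isolated and uniformly Lipschitz in the design. A small drop makes it the only equilibrium. Under strict complementarity, the adjoint equation for the kinetic coefficient gives asymptotically exact subgradients.

The constants $\varepsilon,\varrho,C$ come from a compactness argument and are not explicit. The results do not cover designs at which a slip zone is born or two zones merge, nor sticking at a corner or at a point of zero pressure.
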